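# When Unstable Poles Are Distinct but Crowded: A Majorization Condition for the Cost of LTI Control via MIMO Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Wang, and Qiu characterized continuous-time stabilizability via a MIMO transceiver by a majorization condition on the subchannel capacities. When the poles are distinct, their condition constrains only the total capacity. We show that majorization then governs the cost. Consider a fully actuated plant with distinct poles, all in the open right half plane, driven by white noise and controlled by an LTI design over AWGN subchannels. We introduce a cyclic decomposition at a finite level $\tau$. If the capacities are weakly majorized from above by the entropies of its groups, then the least state variance times the capacity surplus is at most $\tau^2$. Otherwise it is at least $\tau^2$. Both statements hold up to factors polynomial in the eigenvector condition number and in the ratio of the total capacity to the smallest pole gap or real part. To the same accuracy, we obtain a max–min formula for the cost in terms of Carleson constants, and a co-design that attains it. For generic perturbations of a diagonalizable plant with repeated poles, we find the exact blow-up exponent of the cost for all capacities outside finitely many hyperplanes. The results also hold for static designs over fading subchannels. For the poles $1,\dots,n$, we compute the exact exponential growth rate of the cost.

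**Keywords**—Networked control, MIMO communication, coding/control co-design, majorization, Carleson constant.

## I. Introduction

Two unstable poles can be alike in two senses. In algebra, they are alike when they are equal. For a controller working through a noisy channel, they are alike when they are hard to tell apart. The stabilizability theory of MIMO transceivers rests on the first sense. What does it become under the second? This paper studies that question through the stationary variance of the state.

We first recall what is known about stabilization. A single continuous-time AWGN channel permits state feedback stabilization of a single-input plant exactly when its capacity exceeds the topological entropy [2]. Capacity allocation among several inputs is treated in [3], and parallel Gaussian channels with a total power constraint in [4]. Chen, Wang, and Qiu [1] fixed the individual capacities and allowed an encoder and a decoder to mix the signals. They proved that stabilization is possible exactly when the capacities satisfy a majorization relation with the entropies of the cyclic subsystems. In discrete time, Han et al. [5] gave a sufficient condition for bounded estimation error under LTI coding. Jin et al. [6] recently gave an exact one for sources whose unstable part is cyclic. Time-varying linear codes are studied in [7].

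The condition in [1] is discontinuous in the plant. An arbitrarily small perturbation makes the poles distinct. There is then one cyclic subsystem, and the distribution of the capacities drops out of the condition [1, Corollary 1]. Thus, for almost every plant, all the majorization inequalities but one disappear.

We show that they reappear in the cost. For a plant with distinct poles, all in the open right half plane, let $\gamma(S)$ measure how crowded a set $S$ of poles is. It is essentially the reciprocal of the Carleson separation constant. If the plant is fully actuated and the capacities $\mathfrak C_1\ge\dots\ge\mathfrak C_l$ have sum $\mathfrak C$ greater than the entropy $H(A)$, the optimal LTI cost is

$$
\frac{1}{\mathfrak C-H(A)}\ \max_{1\le j\le l}\ \min\Big\{\gamma(S)^{2/j}:\ \sum_{\lambda\notin S}\operatorname{Re}\lambda\le\sum_{i>j}\mathfrak C_i\Big\}
$$

up to the polynomial factors specified in Theorem 2. The $j$ strongest subchannels must take the poles that the others cannot afford, and they share the logarithm of the crowding equally. The max–min term can be exponential in the dimension while those factors remain polynomial, and its exponent depends on how the capacity is distributed. A separate theorem treats poles that coalesce in fixed dimension.

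To our knowledge, no such characterization was available. The distortion attainable by linear codes is named as an open direction in [5], and the conditions in [6] concern only its finiteness. Rate–cost bounds [8] see only the total capacity. The closest quantitative results show that clustered eigenvalues make Gramians ill conditioned when the number of inputs is small [9]–[11]; see also [12] on actuator design under a rank bound. Those problems have no individual power constraints. Their analogue here is the single term $j=l$.

Several of our tools are classical. Carleson constants, and the splitting of a sequence into better separated subsequences by an extremal argument (Mills' lemma), are found in [13]. Their connection with controllability is developed in [14]. Our decomposition is a discrete counterpart of constrained equilibrium measures [15], [16]. The mixing of demands by the Schur–Horn theorem comes from [1]. The main new step is a converse, which compares an arbitrary design with a partition of the poles by applying the maximum principle to minors of an all-pass return difference.

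Section II states the problem and Section III prepares the tools. Sections IV and V treat AWGN and fading subchannels. Section VI gives examples, and Section VII concludes. A prime denotes transposition and $\|\cdot\|$ the spectral norm.

## II. Problem Formulation

Consider the plant

$$\dot x=Ax+Bu+w,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$

where $w$ is white Gaussian noise of intensity $I$. Throughout, all eigenvalues of $A$ lie in the open right half plane. The topological entropy is therefore $H(A)=\operatorname{tr}A$.

The controller reaches the plant through $l$ AWGN subchannels $p_i=q_i+d_i$. All noises are independent, and we scale the subchannels so that each $d_i$ has unit intensity. Capacity $\mathfrak C_i$ then corresponds to the stationary power constraint

$$\mathbf E[q_i^2]\le 2\mathfrak C_i. \tag{1}$$

Assume $\mathfrak C_1\ge\dots\ge\mathfrak C_l>0$, and write

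$$\mathbf c=[\mathfrak C_1\ \cdots\ \mathfrak C_l]',\qquad \mathfrak C=\sum_i\mathfrak C_i,\qquad \mathfrak C_{>j}=\sum_{i>j}\mathfrak C_i.$$

A *static design*, as in [1], consists of a gain $F$, an encoder $T$, and a decoder $R$, with $q=TFx$ and $u=Rp$. We do not impose $RT=I$, which is impossible when $l<m$. The static designs constructed below satisfy $RTF=F$, so the noiseless transceiver reproduces the control signal.

Our lower bounds cover a larger class. An *LTI design* has a proper finite-dimensional LTI decoder from $p$ to $u$ and a finite-dimensional encoder

$$\dot\xi=A_e\xi+B_ex+L_ep,\qquad q=Kx+K_e\xi,$$

which may use the channel outputs. Let $J^*$ be the infimum of the stationary value of $\mathbf E|x|^2$ over all internally stabilizing LTI designs satisfying (1). We wish to determine how $J^*$ depends on $A$ and $\mathbf c$.

The plant is *fully actuated* if $\operatorname{rank}B=n$. This case isolates the limitation due to communication. Other input matrices are covered by Lemma 3.

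## III. Preliminary

### A. Cyclic decomposition and majorization

Every real square matrix is similar to $\operatorname{diag}\{A_1,\dots,A_k\}$, where each $A_i$ is cyclic and the minimal polynomial of $A_{i+1}$ divides that of $A_i$ [17]. The block $A_i$ collects the $i$th largest Jordan block of each eigenvalue.

For nonnegative vectors, padded with zeros when necessary, write $x\preccurlyeq^w y$ if

$$\sum_{i>j}x_i^\downarrow\ge\sum_{i>j}y_i^\downarrow\quad\text{for all }j\ge0,$$

where $\downarrow$ denotes nonincreasing rearrangement. For positive $x$, write $x\prec^w y$ if $(1-\epsilon)x\preccurlyeq^w y$ for some $\epsilon\in(0,1)$. The stabilizability condition of [1] is $\mathbf c\prec^w[H(A_1)\ \cdots\ H(A_k)]'$.

**Lemma 1** ([18]; see [1, Lemmas 5 and 6]). *If $x,y\in\mathbb R^l$ are nonnegative and $x\preccurlyeq^w y$, there is a real orthogonal $U$ with $\{U\operatorname{diag}(y)U'\}_{ii}\le x_i$ for all $i$.*

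### B. Admissible pairs

Call a pair of real matrices $X>0$ and $Z=[z_1\ \cdots\ z_l]$ *admissible* if

$$AX+XA'+I\le ZZ',\qquad z_i'X^{-1}z_i\le2\mathfrak C_i\quad(1\le i\le l). \tag{2}$$

Let $J=J(A)$ be the infimum of $\operatorname{tr}X$ over admissible pairs, with $\inf\emptyset=\infty$.

**Lemma 2.** *Let $(X,Z)$ be admissible and let $Y$ solve $AY+YA'=ZZ'$. Then $Y\ge X$, and*

$$\operatorname{tr}X^{-1}\le2(\mathfrak C-H(A)),\qquad \|Z\|_F^2\le2\mathfrak C\operatorname{tr}X, \tag{3}$$

$$z_i'Y^{-1}z_i\le2\mathfrak C_i,\qquad \sum_i z_i'Y^{-1}z_i=2H(A). \tag{4}$$

*In particular, $(\mathfrak C-H(A))\operatorname{tr}X\ge n^2/2$. Moreover, for real nonsingular $V$,*

$$J(VAV^{-1})\le\operatorname{cond}(V)^2J(A). \tag{5}$$

*Proof:* Multiplying the matrix inequality in (2) by $X^{-1}$ and taking the trace gives the first part of (3). The second follows from $|z_i|^2\le\|X\|z_i'X^{-1}z_i$. Since $-A$ is stable and $A(Y-X)+(Y-X)A'\ge I$, we have $Y\ge X$. This and the same trace computation give (4). The next assertion follows from $\operatorname{tr}X\operatorname{tr}X^{-1}\ge n^2$. For (5), scale $V$ to have least singular value one. Then $(VXV',VZ)$ is admissible for $VAV^{-1}$. ∎

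**Lemma 3.**

*(a) For every $B$, $J^*\ge J$.*

*(b) If the plant is fully actuated, then $J^*=J$, and static designs approach this value.*

*(c) If $A+BF$ is stable and $(A+BF)'W+W(A+BF)+I=0$, then $J^*\le(1+2\mathfrak C\|W\|)J$.*

*Proof:* (a) Start a feasible design from the zero state and estimate $(x,\xi)$ from the past of $p$. The terms $Bu$ and $L_ep$ are known inputs. The Kalman–Bucy error covariance therefore solves the Riccati differential equation for

$$\bar A=\begin{bmatrix}A&0\\B_e&A_e\end{bmatrix},\qquad \bar K=[K\ \ K_e],$$

with zero initial value. It is nondecreasing and bounded by the stationary covariance of $(x,\xi)$. Its limit $\bar X$ satisfies

$$\bar A\bar X+\bar X\bar A'+\operatorname{diag}\{I,0\}=\bar X\bar K'\bar K\bar X.$$

Let $X$ be the upper left block of $\bar X$, and put $Z=[I\ \ 0]\bar X\bar K'$. Then $AX+XA'+I=ZZ'$. If $Xv=0$, then $Z'v=0$ because $\bar X\ge0$, and hence $v=0$. Thus $X>0$. A Schur complement gives

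$$z_i'X^{-1}z_i\le\{\bar K\bar X\bar K'\}_{ii}\le\mathbf E[q_i^2].$$

The pair is admissible, and $\operatorname{tr}X\le\mathbf E|x|^2$.

(b) Given an admissible pair, put $K=Z'X^{-1}$ and

$$R=-B^+Z,\qquad F=RK,\qquad T=R^+, \tag{6}$$

where $+$ denotes the pseudoinverse. The matrices $K$ and $R'$ have the same range, so $TF=K$ and $RTF=F$. Also $BR=-Z$. By (2),

$$(A-ZK)X+X(A-ZK)'+ZZ'+I\le0. \tag{7}$$

Thus the closed loop is stable, its covariance is at most $X$, and (1) holds.

(c) Applying (b) with $B=I$ and then (a), we may replace any admissible pair by one with $AX+XA'+I=ZZ'$ and no larger trace. Let both ends run $\dot{\hat x}=(A+BF)\hat x+Zp$, and put $q=Z'X^{-1}(x-\hat x)$ and $u=F\hat x$. The closed loop is stable. Its Lyapunov equation shows that $x-\hat x$ has covariance $X$ and is uncorrelated with $\hat x$, and that $\mathbf E|\hat x|^2=\operatorname{tr}Z'WZ$. Now use (3). ∎

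We therefore state our results for $J$. The next lemma attaches a cost to the mixing construction of [1].

**Lemma 4.** *Let $A=\operatorname{diag}\{A_1,\dots,A_k\}$, and let $v_i$ be real vectors with $(A_i,v_i)$ controllable. Define $Y=\operatorname{diag}\{Y_1,\dots,Y_k\}$ and $Y_0$ by*

$$A_iY_i+Y_iA_i'=v_iv_i',\qquad AY_0+Y_0A'=I.$$

*If $0<\epsilon<1$ and $(1-\epsilon)\mathbf c\preccurlyeq^w[H(A_1)\ \cdots\ H(A_k)]'$, then*

$$J\le\epsilon^{-1}\operatorname{tr}(Y_0Y^{-1})\operatorname{tr}Y.$$

*Proof:* The hypothesis forces $k\le l$. Let $Z_0=[\operatorname{diag}\{v_1,\dots,v_k\}\ \ 0]\in\mathbb R^{n\times l}$. Then

$$Z_0'Y^{-1}Z_0=2\operatorname{diag}\{H(A_1),\dots,H(A_k),0,\dots,0\}.$$

By Lemma 1, choose an orthogonal $U$ with $\{UZ_0'Y^{-1}Z_0U'\}_{ii}\le2(1-\epsilon)\mathfrak C_i$. Put

$$\rho=\epsilon^{-1}\operatorname{tr}(Y_0Y^{-1}),\qquad X=\rho Y-Y_0,\qquad Z=\sqrt\rho\,Z_0U'.$$

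Then $AX+XA'+I=ZZ'$ and $(1-\epsilon)\rho Y\le X\le\rho Y$. The pair is admissible and gives the bound. ∎

### C. Crowding of poles

From here through Section IV-A, assume that $A$ has a set $\Lambda$ of $n$ distinct poles and that $\mathfrak C>H(A)$. For $S\subseteq\Lambda$, define

$$b_S(s)=\prod_{\mu\in S}\frac{s-\mu}{s+\bar\mu},\qquad H(S)=\sum_{\mu\in S}\operatorname{Re}\mu.$$

Then $|b_S|=1$ on the imaginary axis, and $b_S(s)=1-2H(S)/s+O(s^{-2})$ at infinity. A *group* is a subset of $\Lambda$ closed under conjugation. Its *crowding index* is

$$\gamma(S)=\max_{\lambda\in S}\,|b_{S\setminus\{\lambda,\bar\lambda\}}(\lambda)|^{-1},\qquad\gamma(\emptyset)=1.$$

Two parameters control the accuracy of our estimates. Let $\chi$ be the condition number of a real $V$ for which $V^{-1}AV$ is normal. Let $g$ be the least of the real parts of the poles and the distances between them, and put

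$$\beta=4\mathfrak C/g.$$

Since $ng\le H(A)$, we have $\beta>4n$. The closed discs of radius $g/\beta$ about the poles are disjoint and lie in the open right half plane. Write $\|\psi\|_\circ$ for the maximum of $|\psi|$ over their boundary circles.

**Lemma 5.**

*(a) On each circle, every factor of $b_\Lambda$ has modulus at least $\beta^{-2}$.*

*(b) If $\lambda\in\Lambda\setminus S$, then $\frac12\le|b_S(s)/b_S(\lambda)|\le2$ on the circle about $\lambda$.*

*(c) If $S$ is a group, then $|b_{S\setminus\{\lambda\}}(\lambda)|^{-1}\le\beta\gamma(S)/2$ for $\lambda\in S$, and $\|1/b_S\|_\circ\le\beta^3\gamma(S)$.*

*Proof:* We have

$$\left|\frac{s+\bar\mu}{s-\mu}\right|\le1+\frac{2\operatorname{Re}\mu}{|s-\mu|}. \tag{8}$$

On the circles this is at most $1+\beta^2/2\le\beta^2$, which proves (a).

Moving from $\lambda$ to its circle changes each $|s-\mu|$, $\mu\ne\lambda$, by a relative amount at most $1/(4n)$. It changes each $|s+\bar\mu|$ by a relative amount at most $1/(8n)$. The ratio in (b) thus lies between $\frac34e^{-1/8}$ and $\frac87e^{1/4}$.

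For nonreal $\lambda$, taking $s=\lambda$ and $\mu=\bar\lambda$ in (8) gives at most $1+H(A)/g\le\beta/2$. This proves the first part of (c). Together with (a) and (b), it gives $|1/b_S|\le\beta^3\gamma(S)$ on the circles about $S$. The maximum principle extends this bound to the right half plane outside those discs. ∎

### D. Cyclic decomposition at a finite level

Let $\tau>1$. A *cyclic decomposition at level $\tau$* is an ordered partition of $\Lambda$ into nonempty groups $\Lambda_1,\dots,\Lambda_k$ such that, for every $i$,

$$\gamma(\Lambda_i)\le2\tau,\qquad |b_{\Lambda_i}(\lambda)|\le1/\tau\quad\text{for all }\lambda\in\Lambda_{i+1}\cup\dots\cup\Lambda_k. \tag{9}$$

The first requirement is a quantitative form of cyclicity. The second says that each Blaschke product nearly vanishes at the later poles, and it replaces the divisibility of minimal polynomials. If repeated poles were allowed, (9) with large $\tau$ would give exactly the cyclic decomposition of a diagonalizable matrix.

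**Lemma 6.** *A cyclic decomposition exists at every level $\tau>1$. Each group can be found in at most $n+2n\log_2\tau$ local moves.*

*Proof:* Let $\Omega$ be the set of poles not yet assigned. Start from $S=\emptyset$ and make either of the following moves for as long as possible:

- Add $\{\lambda,\bar\lambda\}\subseteq\Omega\setminus S$ if $|b_S(\lambda)|>1/\tau$.
- Remove $\{\lambda,\bar\lambda\}\subseteq S$ if $|b_{S\setminus\{\lambda,\bar\lambda\}}(\lambda)|<1/(2\tau)$.

Consider the energy

$$\mathcal E(S)=-\frac12\sum_{\lambda\in S}\log|b_{S\setminus\{\lambda,\bar\lambda\}}(\lambda)|-|S|\log\tau.$$

It starts at zero and is at least $-n\log\tau$. The quantity $|\lambda-\mu|/|\lambda+\bar\mu|$ is symmetric and is unchanged by conjugating both poles. Hence adding $O=\{\lambda,\bar\lambda\}$ to $S$ changes $\mathcal E$ by $-|O|\log(\tau|b_S(\lambda)|)$.

Every addition therefore lowers $\mathcal E$, and every removal lowers it by more than $\log2$. There are at most $n\log_2\tau$ removals, and additions exceed removals by at most $n$. The terminal set is nonempty and meets both requirements in (9). Take it as the next group and repeat. ∎

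## IV. Networked Performance via MIMO Communication–AWGN Subchannels

### A. Distinct poles

In the demand/supply picture of [1], each cyclic subsystem is a data stream whose demand is its entropy, and coding evens out the demands. With distinct poles, one stream can serve the whole plant, but a crowded stream is expensive. A bound on the cost limits the crowding of each stream, and hence limits how uneven the demands can be. The following theorem shows that this reasoning describes every LTI design, including those that do not separate the poles into streams.

**Theorem 1.** *Let $A$ have distinct poles in the open right half plane, and let $\mathfrak C>H(A)$. Take any cyclic decomposition at any level $\tau>1$. If*

$$[\mathfrak C_1\ \cdots\ \mathfrak C_l]'\preccurlyeq^w[H(\Lambda_1)\ \cdots\ H(\Lambda_k)]', \tag{10}$$

*then $(\mathfrak C-H(A))J\le\chi^2\beta^{16}\tau^2$. If (10) fails, then $(\mathfrak C-H(A))J\ge\chi^{-2}\beta^{-10}\tau^2$.*

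The decomposition need not be unique. The critical level can nevertheless be described without it. Define

$$\Gamma=\max_{1\le j\le l}\ \min\big\{\gamma(S)^{1/j}:\ S\text{ is a group},\ H(\Lambda\setminus S)\le\mathfrak C_{>j}\big\}. \tag{11}$$

**Theorem 2.** *Let $A$ have distinct poles in the open right half plane, and let $\mathfrak C>H(A)$. Then*

$$\chi^{-2}\beta^{-10}\,\frac{\Gamma^2}{\mathfrak C-H(A)}\ \le\ J\ \le\ \chi^2\beta^{16}\,\frac{\Gamma^2}{\mathfrak C-H(A)}. \tag{12}$$

The powers of $\beta$ have not been optimized. When $\chi$ and $\beta$ are polynomial in $n$, (12) determines $\log J$ to within $O(\log n)$. By contrast, if the poles lie in a fixed compact subset of the open right half plane, then $\log\Gamma\ge l^{-1}\log\gamma(\Lambda)$ is at least of order $n/l$.

The proofs use three lemmas. A *test function* is a real rational $\psi$ whose poles are simple and belong to $\Lambda$, such that $|\psi|\le1$ on the imaginary axis and

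$$\psi(s)=1+2\eta(\psi)/s+O(s^{-2})\quad\text{at infinity}.$$

For a group $S$, the function $1/b_S$ is a test function with $\eta=H(S)$.

**Lemma 7.** *Let $\psi$ be a test function and $S$ a group. Suppose that $2\beta^2\|\psi\|_\circ|b_S(\lambda)|\le1$ for every $\lambda\in\Lambda\setminus S$. Then*

$$\Big(1+\frac1n\Big)H(\Lambda\setminus S)\le H(A)-\eta(\psi).$$

*Proof:* Put $\Omega=\Lambda\setminus S$ and $f=(b_S\psi)^n/b_\Omega$. The zeros of $b_S$ cancel the poles of $\psi$ in $S$. Thus $f$ is analytic on the closed right half plane outside the open discs about $\Omega$, including at infinity.

On the imaginary axis, $|f|\le1$. On the circles about $\Omega$, Lemma 5 gives $|b_S\psi|\le\beta^{-2}$ and $|b_\Omega|\ge\beta^{-2n}$, so again $|f|\le1$. By the maximum principle, $|f(s)|\le1$ for large positive $s$. But

$$f(s)=1+\frac2s\big(n\eta(\psi)-nH(S)+H(\Omega)\big)+O(s^{-2}).$$

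The coefficient of $1/s$ must be nonpositive. Substituting $H(S)=H(A)-H(\Omega)$ proves the claim. ∎

Call $M\ge1$ *certified* if, for each $j=1,\dots,l$, there is a test function $\psi_j$ with

$$\|\psi_j\|_\circ\le M^j,\qquad\eta(\psi_j)\ge H(A)-\mathfrak C_{>j}.$$

**Lemma 8.** *If $(X,Z)$ is admissible, then $M=\chi\beta^2\sqrt{(\mathfrak C-H(A))\operatorname{tr}X}$ is certified.*

*Proof:* Take $Y$ from Lemma 2, and put

$$\Phi(s)=(sI-A)^{-1},\qquad\Psi(s)=I+Z'Y^{-1}\Phi(s)Z.$$

On the imaginary axis,

$$\Psi^*\Psi-I=Z'\Phi^*\big(Y^{-1}ZZ'Y^{-1}-A'Y^{-1}-Y^{-1}A\big)\Phi Z=0.$$

On the circles, $\|\Phi\|\le\chi\beta/g=\chi\beta^2/(4\mathfrak C)$. Using $Y\ge X$, (3), and (4), we obtain there

$$
\begin{aligned}
\|\Psi-I\|&\le\|Z'Y^{-1/2}\|\,\|Y^{-1/2}\|\,\|\Phi\|\,\|Z\|\\
&\le\sqrt{2H(A)}\,\sqrt{2(\mathfrak C-H(A))}\ \frac{\chi\beta^2}{4\mathfrak C}\,\sqrt{2\mathfrak C\operatorname{tr}X}\ \le\ M/\sqrt2.
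\end{aligned}
$$

Lemma 2 gives $M\ge16/\sqrt2$, so $\|\Psi\|\le M$ on the circles.

Let $\psi_j$ be the leading $j\times j$ principal minor of $\Psi$. Then $|\psi_j|\le1$ on the imaginary axis and $\|\psi_j\|_\circ\le M^j$. With $Z_j=[z_1\ \cdots\ z_j]$,

$$\psi_j(s)=\frac{\det(sI-A+Z_jZ_j'Y^{-1})}{\det(sI-A)}.$$

Its poles are therefore simple and belong to $\Lambda$. Finally, (4) gives

$$\eta(\psi_j)=\frac12\sum_{i\le j}z_i'Y^{-1}z_i\ge H(A)-\mathfrak C_{>j}.\qquad∎$$

**Lemma 9.** *Let $M$ be certified, and put $\epsilon=\dfrac{\mathfrak C-H(A)}{(n+1)\mathfrak C}$.*

*(a) Every cyclic decomposition at a level $\tau\ge2\beta^2M$ satisfies*

$$(1-\epsilon)\mathbf c\preccurlyeq^w[H(\Lambda_1)\ \cdots\ H(\Lambda_k)]'. \tag{13}$$

*(b) $\Gamma\le4\beta^2M$.*

*(c) $(\mathfrak C-H(A))J\le\chi^2\beta^{10}M^2/64$.*

*Proof:* (a) Fix $1\le j\le l$, and let $S$ be the union of the first $\min(j,k)$ groups. By (9), at every pole outside $S$,

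$$|b_S(\lambda)|\le\tau^{-j}\le1/(2\beta^2M^j).$$

Lemma 7, applied to $\psi_j$, yields

$$\sum_{i>j}H(\Lambda_i)\le\frac n{n+1}\mathfrak C_{>j}\le(1-\epsilon)\mathfrak C_{>j}.$$

Taking $j=l$ shows that $k\le l$. Also $H(A)\le(1-\epsilon)\mathfrak C$. Sorting the entropies in nonincreasing order can only lower their tail sums, so (13) follows.

(b) Put $\tau=2\beta^2M$, and let $S$ be the first group of a decomposition at level $\tau^j$. Lemma 7 gives $H(\Lambda\setminus S)\le\mathfrak C_{>j}$, while $\gamma(S)^{1/j}\le2\tau$.

(c) Consider any decomposition, at some level $\tau$, that satisfies (13). By (5), we may assume that $A$ is normal at the price of a factor $\chi^2$. Choose orthonormal eigenvectors with $e_{\bar\lambda}=\bar e_\lambda$. The groups determine mutually orthogonal real invariant subspaces, with real cyclic vectors $v_i=\sum_{\lambda\in\Lambda_i}e_\lambda$.

In the eigenvector basis, the matrices of Lemma 4 are

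$$Y_i=\Big[\frac1{\lambda+\bar\mu}\Big]_{\lambda,\mu\in\Lambda_i},\qquad Y_0=\operatorname{diag}\Big\{\frac1{2\operatorname{Re}\lambda}\Big\}.$$

Cauchy's determinant formula gives $\{Y_i^{-1}\}_{\lambda\lambda}=2\operatorname{Re}\lambda\,|b_{\Lambda_i\setminus\{\lambda\}}(\lambda)|^{-2}$. By Lemma 5(c) and (9),

$$\operatorname{tr}(Y_0Y^{-1})\le n\beta^2\tau^2,\qquad\operatorname{tr}Y\le\frac n{2g}=\frac{n\beta}{8\mathfrak C}.$$

Lemma 4 thus produces an admissible pair for the original plant with

$$(\mathfrak C-H(A))\operatorname{tr}X\le\frac{\chi^2(n+1)n^2\beta^3\tau^2}8\le\frac{\chi^2\beta^6\tau^2}{256}. \tag{14}$$

By (a), we can take $\tau=2\beta^2M$. ∎

*Proof of Theorem 1:* We begin with the lower bound. If (10) fails, so does (13). By Lemmas 8 and 9(a), every admissible pair satisfies

$$\tau<2\chi\beta^4\sqrt{(\mathfrak C-H(A))\operatorname{tr}X}.$$

Since $\beta>4$, the lower bound follows.

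Now suppose (10) holds. Let $S_j$ be the union of the $\min(j,k)$ groups of largest entropy. Then $H(S_j)\ge H(A)-\mathfrak C_{>j}$. Applying Lemma 5(c) to each group gives $\|1/b_{S_j}\|_\circ\le(2\beta^3\tau)^j$. Hence $M=2\beta^3\tau$ is certified, and Lemma 9(c) gives the upper bound. ∎

*Proof of Theorem 2:* By Lemmas 8 and 9(b), every admissible pair satisfies

$$\Gamma\le4\chi\beta^4\sqrt{(\mathfrak C-H(A))\operatorname{tr}X},$$

which gives the lower bound. For the upper bound, let $S_j$ attain the $j$th minimum in (11). By Lemma 5(c), the functions $1/b_{S_j}$ certify $M=\beta^3\Gamma$. Apply Lemma 9(c). ∎

The proofs give a co-design that avoids the search over subsets in (11). Compute decompositions at $\tau=2,4,8,\dots$ until (13) holds, and then use Lemmas 4 and 3. By (8), there is only one group once $\tau\ge\beta^n$, so $O(n\log\beta)$ levels suffice. By Lemmas 8 and 9(a), the final level is at most $4\chi\beta^4\sqrt{(\mathfrak C-H(A))J}$. For a fully actuated plant, (14) then shows that the resulting static design is within a factor $\chi^4\beta^{14}$ of the best LTI design.

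One always has $\gamma(\Lambda)^{1/l}\le\Gamma\le\gamma(\Lambda)$. The upper end is reached when $\mathfrak C_{>1}$ is less than the real part of every pole. Equal capacities give the other extreme.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\mathfrak C_1=\dots=\mathfrak C_l$, then (12) holds with $\gamma(\Lambda)^{1/l}$ in place of $\Gamma$.*

*Proof:* Only the upper bound needs proof. Take a decomposition at level $\tau=2\beta^5\gamma(\Lambda)^{1/l}$. If $k>l$, apply Lemma 7 with $\psi=1/b_\Lambda$ and $S=\Lambda_1\cup\dots\cup\Lambda_l$. It gives $H(\Lambda\setminus S)\le0$, a contradiction. So $k\le l$. The vector $(1-\epsilon)\mathbf c$ is constant with sum at least $H(A)$, and hence satisfies (13). Now use (14). ∎

### B. Coalescing poles

If $n$ is fixed and the poles coalesce, then $\beta$ diverges and Theorem 2 does not identify the exponent of the cost. A different argument does.

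Let $A_0$ be real and diagonalizable, with eigenvalues $\lambda$ in the open right half plane, multiplicities $m_\lambda$, and spectral projections $\Pi_\lambda$. Its cyclic blocks have entropies $H(A_t)=\sum_{\lambda:\,m_\lambda\ge t}\operatorname{Re}\lambda$, taken as zero beyond the last block. For an integer $\nu\ge1$, merge them $\nu$ at a time:

$$h^{(\nu)}=\big[H(A_1)+\dots+H(A_\nu)\quad H(A_{\nu+1})+\dots+H(A_{2\nu})\quad\cdots\big]'.$$

Let $A_\delta=A_0+\delta E$ with $E$ real, and let $E_\lambda$ be the restriction of $\Pi_\lambda E$ to the range of $\Pi_\lambda$. For generic $E$, every $E_\lambda$ is cyclic.

**Theorem 3.** *For $A_0$ as above and fixed $\mathbf c$, the following hold as $\delta\downarrow0$.*

*(a) If $\mathbf c\preccurlyeq^w h^{(\nu)}$ fails, then $\liminf\delta^{2\nu}J(A_\delta)>0$ for every $E$.*

*(b) If $\mathbf c\prec^w h^{(\nu)}$ and every $E_\lambda$ is cyclic, then $J(A_\delta)=O(\delta^{-2(\nu-1)})$.*

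*Proof:* (a) Suppose that along a sequence $\delta\to0$ there are admissible pairs with $\delta^{2\nu}\operatorname{tr}X\to0$. Take $Y$ from Lemma 2. By (3), $\|Y^{-1}\|\le2\mathfrak C$ and $\|Y\|=O(\|Z\|^2)=O(\operatorname{tr}X)$. Thus $\operatorname{cond}(Y^{1/2})=o(\delta^{-\nu})$.

Put $\tilde A=Y^{-1/2}A_\delta Y^{1/2}$ and $\tilde Z=Y^{-1/2}Z$. Then

$$\tilde A+\tilde A'=\tilde Z\tilde Z',\qquad|\tilde z_i|^2\le2\mathfrak C_i. \tag{15}$$

These matrices are bounded, since $\|\tilde A\|_F^2=\frac12\|\tilde Z\tilde Z'\|_F^2-\operatorname{tr}A_\delta^2$. Pass to a subsequential limit $(\hat A,\hat Z)$. It satisfies (15), and $\hat A$ has the characteristic polynomial of $A_0$.

Let $\alpha$ be the minimal polynomial of $A_0$, which has simple roots. Since $\alpha(A_\delta)=O(\delta)$,

$$\|\alpha(\tilde A)^\nu\|\le\operatorname{cond}(Y^{1/2})\,O(\delta^\nu)\to0.$$

Hence $\alpha(\hat A)^\nu=0$.

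For $0\le j\le l$, let $\mathcal V$ be the $\hat A$-invariant subspace generated by $\hat z_1,\dots,\hat z_j$. Each generator contributes each eigenvalue at most $\nu$ times. So $\lambda$ has multiplicity at least $(m_\lambda-j\nu)_+$ on the quotient by $\mathcal V$. Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$. By (15),

$$\mathfrak C_{>j}\ge\frac12\|Q\hat Z\|_F^2=\operatorname{tr}Q\hat AQ\ge\sum_\lambda(m_\lambda-j\nu)_+\operatorname{Re}\lambda=\sum_{i>j}h_i^{(\nu)}.$$

As $h^{(\nu)}$ is nonincreasing, this says $\mathbf c\preccurlyeq^w h^{(\nu)}$, a contradiction.

(b) The total spectral projection of $A_\delta$ near each $\lambda$ is analytic in $\delta$ [19, Ch. II]. Apply it to a basis of the range of $\Pi_\lambda$. In the resulting basis, $A_\delta$ has blocks $\lambda I+\delta E_\lambda(\delta)$, with $E_\lambda(\delta)\to E_\lambda$.

Fix a cyclic vector $e_1$ of $E_\lambda$. Write the characteristic polynomial of $E_\lambda(\delta)$ as $s^{m_\lambda}-\sum_ta_ts^{m_\lambda-t}$, and define

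$$e_{t+1}=E_\lambda(\delta)e_t-a_te_1.$$

Then $e_{m_\lambda+1}=0$, and $e_1,\dots,e_{m_\lambda}$ converge to a basis as $\delta\to0$. Rescale by $f_t=\delta^{(t-1)\bmod\nu}e_t$. This gives

$$\delta E_\lambda(\delta)f_t=\begin{cases}f_{t+1}+O(\delta)f_1,&\nu\nmid t,\\ \delta^\nu f_{t+1}+O(\delta)f_1,&\nu\mid t.\end{cases}$$

Make real choices for real eigenvalues and conjugate choices for conjugate ones, and pass to real and imaginary parts. We obtain real matrices $V_\delta$ with

$$\operatorname{cond}(V_\delta)=O(\delta^{1-\nu}),\qquad V_\delta^{-1}A_\delta V_\delta\to\hat A.$$

At each $\lambda$, all Jordan blocks of this limit have size $\nu$, except possibly one smaller block. Its cyclic blocks therefore have entropies $h^{(\nu)}$.

By Lemma 4 and (5), $\hat A$ has an admissible pair $(X,Z)$. The pair $(2X,\sqrt2Z)$ satisfies the matrix inequality in (2) strictly, so it is admissible for every matrix near $\hat A$. Another use of (5) finishes the proof. ∎

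**Corollary 2.** *In the setting of Theorem 3, let every $E_\lambda$ be cyclic and let $\mathfrak C>H(A_0)$. Let $\nu$ be the least positive integer with $\mathbf c\prec^w h^{(\nu)}$. For $\mathbf c$ outside a finite union of hyperplanes,*

$$J(A_\delta)=\Theta\big(\delta^{-2(\nu-1)}\big).$$

*Proof:* Such a $\nu$ exists because $h^{(n)}=[H(A_0)]$. Theorem 3(b) gives the upper bound. For $\nu=1$, Lemma 2 gives the lower bound. For $\nu>1$, exclude the hyperplanes $\mathfrak C_{>j}=\sum_{t>r}H(A_t)$, with $0\le j<l$ and $0\le r\le n$. Off these hyperplanes the strict and nonstrict relations agree, so Theorem 3(a) applies to $\nu-1$. ∎

The condition of [1] is thus the first in a sequence of majorization conditions. Each further step in the sequence costs a factor $\delta^{-2}$.

## V. Networked Performance via MIMO Communication–Fading Subchannels

Now let $p_i=\kappa_i(t)q_i$, where the $\kappa_i$ are white noises, independent of each other and of $w$, interpreted in the Itô sense. Normalize their means to one. Mean-square capacity $\mathfrak C_i$, as defined in [1], then corresponds to variance $1/(2\mathfrak C_i)$.

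For a static design, let $G=BR$ have columns $G_i$ and let $K=TF$ have rows $K_i$. The second moment of the state obeys $\dot X=\mathcal L(X)+I$, where

$$\mathcal L(X)=(A+GK)X+X(A+GK)'+\sum_i\frac{K_iXK_i'}{2\mathfrak C_i}G_iG_i'.$$

**Theorem 4.** *The infimum of the stationary value of $\mathbf E|x|^2$ over mean-square stabilizing static designs is at least $J$. It equals $J$ if the plant is fully actuated. For such plants, Theorems 1–3 and their corollaries therefore describe this cost as well.*

*Proof:* Take a mean-square stabilizing design. Its stationary covariance satisfies $\mathcal L(X)+I=0$, and so $X>0$. Replacing $(G_i,K_i)$ by $(t_iG_i,K_i/t_i)$ leaves the closed loop unchanged. We may thus assume, for each $i$, that either $K_iXK_i'=2\mathfrak C_i$ or both $G_i$ and $K_i$ vanish. With $Z=XK'$, the covariance equation becomes

$$AX+XA'+I=ZZ'-(G+Z)(G+Z)'.$$

Since $z_i'X^{-1}z_i=K_iXK_i'$, the pair $(X,Z)$ is admissible.

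Conversely, given an admissible pair for a fully actuated plant, use (6). By (2) and (7), $\mathcal L(X)\le-I$. The stochastic Lyapunov theorem [20] states that such an inequality with $X>0$ implies mean-square stability, and that $-\mathcal L^{-1}$ then preserves the semidefinite order. The stationary covariance $-\mathcal L^{-1}(I)$ is therefore at most $X$. ∎

## VI. Examples

### A. Four nearly equal poles

Take $A_\delta=I+\delta\operatorname{diag}\{0,1,2,3\}$ and $B=I$. The vectors $h^{(1)},\dots,h^{(4)}$ are $(1,1,1,1)$, $(2,2)$, $(3,1)$, and $(4)$. Each capacity vector below has total $4.4$, so each satisfies the condition of [1] for small $\delta>0$. Theorem 3 separates them.

| Capacities | Order of the optimal cost |
|---|---|
| $(1.1,1.1,1.1,1.1)$ | $1$ |
| $(2.1,2.1,0.1,0.1)$ | $\delta^{-2}$ |
| $(3.1,1.1,0.1,0.1)$ | $\delta^{-4}$ |
| $(4.1,0.1,0.1,0.1)$ | $\delta^{-6}$ |

### B. Many equally spaced poles

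For $0\le a\le1$, define

$$\varphi(a)=\int_0^{\pi/2}\frac{2a\,d\phi}{1+\sqrt{1+a\cos2\phi}}.$$

Then $\varphi'(a)=\int_0^{\pi/2}(1+a\cos2\phi)^{-1/2}d\phi$ for $a<1$, and $\varphi(1)=2\log(1+\sqrt2)$.

**Corollary 3.** *Let $A=\operatorname{diag}\{1,\dots,n\}$ and $\mathfrak C_i=\theta_iH(A)$, where $\theta_1\ge\dots\ge\theta_l>0$ are fixed and $\sum_i\theta_i>1$. Then*

$$\lim_{n\to\infty}\frac1n\log J=\max_{1\le j\le l}\ \frac2j\,\varphi\Big(\big(1-\textstyle\sum_{i>j}\theta_i\big)_+\Big).$$

*Proof:* Here $\chi=1$ and $\beta=O(n^2)$. By Theorem 2, it suffices to show, for $0<a\le1$, that

$$\frac1n\min\{\log\gamma(S):H(S)\ge aH(A)\}\to\varphi(a). \tag{16}$$

For a density $f$ on $[0,1]$, put

$$P_f(s)=\int_0^1\log\Big|\frac{s+y}{s-y}\Big|f(y)\,dy,\qquad\mathcal H(f)=\int_0^12yf(y)\,dy.$$

For $0\le f\le1$, the potentials $P_f$ are equicontinuous on the closed right half plane and attain their maxima on the support of $f$. Let $f_S$ be the indicator of $\bigcup_{r\in S}((r-1)/n,r/n]$. At $s=r/n$, the kernel is monotone on each side of $s$ and is at most $\log2n$ at the other grid points. Comparing sums with integrals gives, uniformly in $S$,

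$$\frac1n\log\gamma(S)=\max P_{f_S}+o(1),\qquad\frac{H(S)}{H(A)}=\mathcal H(f_S)+o(1). \tag{17}$$

We solve the limiting problem with the densities of the discrete Chebyshev problem [15], taken in the variable $y^2$. For $0<t<1$, let

$$\Delta_t=[y_-,y_+]=\{y\in[0,1]:2y\sqrt{1-y^2}\ge t\},$$

and let $\omega_t(y)=\pi^{-1}(y^2(1-y^2)-t^2/4)^{-1/2}$ on $\Delta_t$ and zero elsewhere.

In the variable $y^2$, the measure $2y\omega_t(y)\,dy$ is the arcsine law on $[y_-^2,y_+^2]$, and $P_{\omega_t}'(x)$ is its Stieltjes transform at $x^2$. Hence $\mathcal H(\omega_t)=1$. The derivative equals $((y_-^2-x^2)(y_+^2-x^2))^{-1/2}$ on $(0,y_-)$, vanishes inside $\Delta_t$, and is negative beyond it. The maximum of $P_{\omega_t}$ is thus attained throughout $\Delta_t$ and equals

$$\int_0^{\pi/2}\frac{d\phi}{\sqrt{y_+^2-y_-^2\sin^2\phi}}=\varphi'(t),$$

by Landen's transformation and $y_+\pm y_-=\sqrt{1\pm t}$.

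Now put

$$f_a(y)=\int_0^a\omega_t(y)\,dt=\frac2\pi\arcsin\min\Big\{1,\frac a{2y\sqrt{1-y^2}}\Big\}.$$

Then $\mathcal H(f_a)=a$, and $f_a=1$ on $[0,1]\setminus\Delta_a$. Since the intervals are nested, $P_{f_a}\le\varphi(a)$, with equality on $\Delta_a$.

Suppose $0\le f\le1$ and $\max P_f\le\varphi(a)$, with $0<a<1$. The difference $P_f-P_{f_a}$ is subharmonic off $\Delta_a$, nonpositive on $\Delta_a$, and zero on the imaginary axis and at infinity. It is therefore nonpositive throughout the half plane. Since $xP_f(x)\to\mathcal H(f)$ as $x\to\infty$, we get $\mathcal H(f)\le a$. With (17), this proves the lower bound in (16).

For the upper bound, take $S=\Lambda$ if $a=1$. Otherwise fix $a'\in(a,1)$. Rounding the cumulative integral of $nf_{a'}$ gives sets $S_n$ with $f_{S_n}\to f_{a'}$ weakly. Their potentials converge uniformly on $[0,1]$ by equicontinuity. Apply (17) and let $a'\downarrow a$. ∎

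For total capacity $1.2H(A)$, Corollary 3 gives the following rates.

| Capacity shares | $\lim J^{1/n}$ |
|---|---|
| $(0.6,0.6)$ | $(1+\sqrt2)^2\approx5.83$ |
| $(0.9,0.3)$ | $e^{2\varphi(0.7)}\approx9.8$ |
| $(1.1,0.1)$ | $e^{2\varphi(0.9)}\approx20.9$ |
| $(1.2)$ | $(1+\sqrt2)^4\approx33.97$ |

All four cases have the same cyclic plant and the same total capacity, yet their optimal costs differ by factors exponential in $n$.

## VII. Conclusion

For a plant with distinct poles in the open right half plane, the total capacity decides whether stabilization is possible, and a majorization condition decides its cost up to the polynomial factors in Theorem 1. The cyclic decomposition must be taken at a level set by that cost. For generic perturbations of a diagonalizable plant, merging the classical cyclic blocks gives the exact blow-up exponent for capacities outside finitely many hyperplanes.

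The lower bounds hold for every input matrix. The upper bounds use full actuation or, over AWGN subchannels, a dynamic encoder that observes the channel outputs, with the extra factor in Lemma 3(c). The optimal static cost of an underactuated plant, the exponents near a nondiagonalizable plant, and the discrete-time counterpart remain to be determined.
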